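# The critical loss aversion of gain–loss risk limits in long-horizon trading

Claude

*Autonomous unpublished manuscript*

**Abstract** Gain–loss risk limits under several trial measures restrict an investor only if the loss aversion parameter reaches a critical level. Below that level every position can be traded to acceptability. We determine how this level depends on the number $T$ of trading periods when a finite, arbitrage-free, possibly incomplete one-period market is repeated and the $d$ trial measures have independent, identically distributed outcomes with full support. The critical level equals $e^{rT}$ up to a polynomial factor. The exponent $r$ is the optimal average cost of a Markov decision problem whose states are the trial measures, and it is the value of a linear program that does not involve $T$. If the exponents $r_i$ of the individual measures are positive, then $(\sum_i 1/r_i)^{-1}\le r\le\min_i r_i$, and both bounds are sharp. The existence of the exponent and these two bounds extend to regime-switching trial measures with positive probabilities. A trinomial example is solved in closed form.

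**Keywords** Incomplete markets · Gain–loss ratio · Trial measures · Martingale measure · Markov decision problem

## 1 Introduction

This paper asks how loss averse an investor must be if gain–loss risk limits are to remain meaningful over many trading dates. In the framework of Pınar (2011), a position is acceptable if, after trading, its expected gain less $\lambda$ times its expected loss exceeds a floor under each of $d$ trial measures. The criterion combines the floors of Carr et al. (2001) and Larsen et al. (2005) with the gain–loss ratio of Bernardo and Ledoit (2000). Its price bounds come from linear programs over the martingale measures that lie between a mixture of the trial measures and $\lambda$ times that mixture. These programs are feasible only if $\lambda$ is at least a critical level $\lambda_T$. In the first numerical example of Pınar (2011), $\lambda$ can be lowered to one. In the second, which has an intermediate trading date, feasibility is lost below two.

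For a single measure, the critical level is the best gain–loss ratio in the market. Bernardo and Ledoit (2000) characterize it as the least possible ratio between the largest and smallest values of a pricing kernel, and Pınar et al. (2010) compute it on scenario trees by linear programming. Biagini and Pınar (2013) extend the duality to general probability spaces and show that the ratio is infinite in the Black–Scholes model. Rokhlin (2008) gives a backward recursion that decides whether a martingale density can be bounded from below by a multiple of a given variable, which is one of the two constraints that we face.

There is also a connection with information theory, since $\log\lambda_T$ is a distance between two convex sets in Hilbert's projective metric. Regula et al. (2024) show that the per-period limit of such a distance, from a product state to a convex family, is an error exponent in postselected hypothesis testing. Their general expression is left as a limit. To our knowledge, the growth of $\lambda_T$ under several trial measures has not been determined.

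Several measures could be expected to help a great deal. One mixture of them may be a one-period martingale measure, so that $\lambda_1=1$, although each measure alone offers a very high gain–loss ratio. We show what remains of this effect over a long horizon. We work with a repeated finite arbitrage-free market and product trial measures of full support. An elementary argument shows that $\lambda_T$ grows exponentially unless some trial measure is a martingale measure, so the question is the exponent.

Theorem 1 gives the exponent $r$ in terms of one-period data, and determines $\lambda_T$ up to a polynomial factor. It also identifies mixture weights that attain this exponent. Theorem 2 shows that $d$ trial measures can divide the smallest individual exponent by at most $d$. In a complete market, $r$ is the value of a matrix game. In an incomplete market the direct analogue of that game can give a value that is too small. The reason is that a trader may first wait until the observed path favours one of the trial measures, and only then trade.

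The proofs use several known ideas. The function $G_\tau$ below has the form of the formula of Hopf (1965) for Hamilton–Jacobi equations. We control its discrete-time error by the potential method of online learning (Cesa-Bianchi and Lugosi 2006), using the hyperbolic entropy of Ghai et al. (2020) and a covering theorem of Hoffman (1969). The identification of $r$ uses the standard duality of average-cost problems (Puterman 1994), and Theorem 2 uses the return-time identity of Kac (1947).

Section 2 sets up the model, and Sect. 3 states and proves the main result. Section 4 compares $r$ with the exponents of the individual measures. Sections 5 and 6 treat complete markets and regime-switching measures, respectively. Section 7 gives the linear program for $r$ and the consequences for pricing, and Sect. 8 works out an example.

## 2 Preliminaries

Let $A$ be a set of $m$ one-period outcomes. Outcome $a$ changes the vector $S$ of discounted security prices by $x_a$. One may equally take the $x_a$ to be rates of return on positive prices, since this leads to the same trading gains.

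The nodes of the scenario tree at time $t$ are the words $n\in\mathcal N_t=A^t$, for $t=0,\dots,T$. The root is denoted by $0$, the time of node $n$ by $t(n)$, and its children by $na$. A *gain* is a random variable $Z=\sum_{t<T}\pi_t\cdot(S_{t+1}-S_t)$, where $\pi$ is an adapted portfolio process. Put

$$K=\Big\{y\in\mathbb R^A_+ \;\Big|\; \sum_a y_ax_a=0\Big\},\qquad M=\Big\{q\in K\;\Big|\;\sum_a q_a=1\Big\}.$$

We assume throughout that there is no arbitrage, that is, $M$ contains a strictly positive vector.

A *martingale measure* is a family $\mathbb Y=(y_n)$ such that $(y_{na})_{a\in A}\in K$ and $y_n=\sum_a y_{na}$ at every non-leaf node. We do not require $y_0=1$. These are exactly the non-negative measures on the leaves under which every gain has integral zero. Inequalities between measures are understood leaf by leaf.

Let $p^1,\dots,p^d$ be strictly positive probability vectors on $A$. Except in Sect. 6, the trial measure $\mathbb P^i$ gives the node $n=a_1\cdots a_t$ the mass $p^i_n=p^i_{a_1}\cdots p^i_{a_t}$. We write $\Delta$ for the unit simplex of $\mathbb R^d$ and $e_i$ for its vertices. For $\alpha\in\Delta$, put $\mathbb Q^\alpha=\sum_i\alpha^i\mathbb P^i$.

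Given $\lambda\ge1$ and floors $f^i$, a terminal position $X$ is *$\lambda$-acceptable* if there is a gain $Z$ with

$$\mathbb E^{\mathbb P^i}\big[(X+Z)_+-\lambda(X+Z)_-\big]\ge f^i\qquad\forall i=1,\dots,d.$$

**Definition 1** For $\alpha\in\Delta$, let $\lambda_T(\alpha)$ be the least $\lambda$ for which some martingale measure satisfies $\mathbb Q^\alpha\le\mathbb Y\le\lambda\mathbb Q^\alpha$. The *critical loss aversion* is $\lambda_T=\min_{\alpha\in\Delta}\lambda_T(\alpha)$.

The function $\lambda_T(\cdot)$ is finite, and it is continuous because every $\mathbb Q^\alpha$ is strictly positive. Summing over the last outcome shows that $\lambda_T$ is non-decreasing in $T$. The following consequence of the duality in Pınar (2011) explains the terminology.

**Proposition 1** *Let $\lambda\ge1$. There is a gain $Z$ with $\mathbb E^{\mathbb P^i}[Z_+-\lambda Z_-]>0$ for all $i$ if and only if $\lambda<\lambda_T$. In that case every position is $\lambda$-acceptable, whatever the floors.*

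*Proof* Let $\mathcal Y$ be the compact convex set of measures lying between $\mathbb Q^\alpha$ and $\lambda\mathbb Q^\alpha$ for some $\alpha\in\Delta$. Then

$$\min_i\mathbb E^{\mathbb P^i}[Z_+-\lambda Z_-]=\min_{y\in\mathcal Y}\sum_{n\in\mathcal N_T}y_nZ_n .$$

By separation, this is positive for some gain exactly when $\mathcal Y$ contains no martingale measure. The function $s\mapsto s_+-\lambda s_-$ is superadditive and positively homogeneous. Hence adding a large multiple of such a gain to $X$ meets all the floors. □

## 3 The main result

We begin with the one-period quantities that enter the answer. Put

$$u_i=\min_{q\in M}\max_{a}\log\frac{p^i_a}{q_a},\qquad \ell_i(a)=\log p^i_a-u_i,\qquad \ell(a)=(\ell_1(a),\dots,\ell_d(a)).\tag{1}$$

Thus $e^{u_i}$ is the least mass of an element of $K$ that dominates $p^i$. We have $u_i\ge0$, with equality only if $p^i\in M$. Let $q^i$ be a minimizer in (1), so that $e^{\ell_i(a)}\le q^i_a$. Fix $B$ with $-B\le\ell_i(a)\le0$ for all $i$ and $a$.

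For $\theta\in\Delta$ define

$$H(\theta)=\min_{q\in M}\max_a\big[\log q_a-\theta\cdot\ell(a)\big],\tag{2}$$

with $\log0=-\infty$. Then $e^{-H(\theta)}$ is the largest mass of an element of $K$ that is dominated by the vector $(e^{\theta\cdot\ell(a)})_a$. That vector has mass at most $\sum_a\sum_i\theta_iq_a^i=1$, so $0\le H\le B$.

Let $\bar H$ be the largest convex minorant of $H$ on $\Delta$. Lemma 1 below shows that it is continuous. Put

$$D_j(\theta)=\max_a\big[\ell_j(a)-\theta\cdot\ell(a)\big],\qquad F_j(\theta)=\max\{\bar H(\theta),D_j(\theta)\}.$$

Consider the Markov decision problem with states $1,\dots,d$ in which, at state $j$, one chooses the law $\theta$ of the next state and pays $F_j(\theta)$. Its optimal average cost is

$$r=\min\Big\{\sum_j\mu_jF_j(\Theta_j)\;\Big|\;\Theta\text{ is a stochastic matrix with rows }\Theta_j,\ \ \mu\in\Delta,\ \ \mu\Theta=\mu\Big\}.\tag{3}$$

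For $c\in\mathbb R^d$, its Bellman residual is

$$R(c)=\max_j\min_{\theta\in\Delta}\big[F_j(\theta)+\theta\cdot c-c_j\big].$$

Adding the same constant to all coordinates of $c$ does not change $R(c)$.

**Theorem 1** *Under the assumptions of Sect. 2 there is a constant $C$, depending only on the vectors $x_a$ and $p^i$, such that for all $T\ge1$*

$$(T+1)^{-C}e^{rT}\le\lambda_T\le C(T+1)\,e^{rT}.\tag{4}$$

*More precisely, let $\alpha\in\Delta$ be strictly positive and put $c_i=-u_i-T^{-1}\log\alpha^i$. Then*

$$(T+1)^{-C}e^{TR(c)}\le\lambda_T(\alpha)\le C(T+1)\,e^{TR(c)}.\tag{5}$$

*Moreover $r=\min_cR(c)$. For any minimizer $c$, the weights $\alpha^i\propto e^{-T(u_i+c_i)}$ achieve the upper bound in (4).*

The proof confines the mass $y_n$ at each node between two barriers. Fix a strictly positive $\alpha$, and define $z(n)\in\mathbb R^d$ by

$$z_i(n)=\log(\alpha^ip^i_n)+(T-t(n))u_i .$$

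Then $z(0)=-Tc$ and $z(na)=z(n)+\ell(a)$. At a leaf, $\mathbb Q^\alpha$ has mass $\sum_ie^{z_i(n)}$.

The lower barrier is elementary. For a martingale measure $\mathbb Y$,

$$\mathbb Y\ge\alpha^j\mathbb P^j\quad\Longrightarrow\quad y_n\ge e^{z_j(n)}\ \text{ at every node.}\tag{6}$$

Indeed, suppose that the bound holds at the children of $n$, and write $y_{na}=y_nq_a$ with $q\in M$. By (1), $q_a\le e^{\ell_j(a)}$ for some $a$. For this $a$ we have $y_ne^{\ell_j(a)}\ge y_{na}\ge e^{z_j(n)+\ell_j(a)}$, which gives the bound at $n$. Taking $n=0$ and $\alpha^j\ge1/d$ already yields $\lambda_T\ge d^{-1}e^{T\min_iu_i}$.

The upper barrier is given by

$$G_\tau(z)=\max_{\theta\in\Delta}\big[\theta\cdot z-\tau H(\theta)\big]=\max_{\theta\in\Delta}\big[\theta\cdot z-\tau\bar H(\theta)\big],\qquad G(n)=G_{T-t(n)}(z(n)).$$

The two maxima agree because a linear function has the same maximum over a set and over its convex hull. To prove that $G$ is a barrier we need the structure of $H$. By linear programming duality,

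$$e^{-H(\theta)}=\min\Big\{\sum_aw_ae^{\theta\cdot\ell(a)}\;\Big|\;w\ge0,\ \ \exists\,\phi:\ w_a\ge1+\phi\cdot x_a\ \ \forall a\Big\}.$$

Let $W$ be the finite set of vertices of the polyhedron of feasible $w$. Then

$$H=\max_{w\in W}H_w,\qquad H_w(\theta)=-\log\sum_aw_ae^{\theta\cdot\ell(a)},$$

and each $H_w$ is continuous and concave. Feasibility of $w$ also gives

$$\sum_ay_a\le\sum_aw_ay_a\qquad\forall y\in K,\ w\in W.\tag{7}$$

Part (a) of the next lemma is an instance of the polyhedrality of convex hulls in reverse convex programming (Hillestad and Jacobsen 1980). We derive both parts from Hoffman's covering theorem, which is Theorem 4 in the Appendix.

**Lemma 1**

(a) *There is a polytope $\mathcal G\subset\mathbb R^d$ such that $\bar H(\theta)=\max_{g\in\mathcal G}g\cdot\theta$ on $\Delta$.*

(b) *There is a finite set $V\subset\Delta$ with the following property. For every $\theta\in\Delta$ there are $w\in W$, a basis $\theta^1,\dots,\theta^d$ of $\mathbb R^d$ contained in $V$, and $\rho\in\Delta$, such that $\theta=\sum_v\rho_v\theta^v$ and $\bar H(\theta^v)\le H_w(\theta^v)$ whenever $\rho_v>0$.*

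*Proof* Let $\Pi=\Delta\times[0,B+1]$ and $E=\{(\theta,s)\in\Pi\mid s\ge H(\theta)\}$. The compact convex sets $\operatorname{co}E$ and $\{(\theta,s)\in\Pi\mid s\le H_w(\theta)\}$, $w\in W$, cover $\Pi$. By Theorem 4 they contain polytopes that still cover $\Pi$.

A point with $s>H(\theta)$ can only belong to the polytope inside $\operatorname{co}E$. Such points are dense in $E$, so that polytope equals $\operatorname{co}E$. Its lower boundary is the graph of $\bar H$. Hence $\bar H$ is a maximum of finitely many affine functions. Affine functions on $\Delta$ are restrictions of linear ones, and (a) follows.

For (b), the sets $C_w=\{\theta\in\Delta\mid\bar H(\theta)\le H_w(\theta)\}$ are closed and convex. They cover $\Delta$ because $\bar H\le H$. By Theorem 4 there is a finite set $V$, which we enlarge to contain $e_1,\dots,e_d$, such that the sets $\operatorname{co}(V\cap C_w)$ cover $\Delta$. By Carathéodory's theorem, $\theta$ is a convex combination of affinely independent points of one set $V\cap C_w$. Affinely independent points of $\Delta$ are linearly independent, so they can be completed to a basis by points of $V$, which receive weight zero. □

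**Lemma 2** *There is a constant $C_1$, independent of $T$ and $\alpha$, with the following property. If a martingale measure satisfies $y_n\le\Lambda\exp(\max_iz_i(n))$ at every leaf, then $y_n\le\Lambda(T+1)^{C_1}e^{G(n)}$ at every node.*

*Proof* Let $B'$ be an upper bound for $|(\theta'-\theta)\cdot(\ell(a)+g)|$ over $\theta,\theta'\in\Delta$, $a\in A$ and $g\in\mathcal G$. Put $\eta=e^{-B'}/4$, $\varepsilon=1/T$, and

$$\psi(s)=s\operatorname{arsinh}(s/\varepsilon)-\sqrt{s^2+\varepsilon^2}.$$

This is a smooth convex function whose conjugate is $\varepsilon\cosh(\cdot)$. Write $\mathrm{Br}_\psi(s',s)=\psi(s')-\psi(s)-\psi'(s)(s'-s)\ge0$. For $s\ge0$ and $|\gamma|\le1$,

$$\sup_{s'}\big[\gamma(s'-s)-\mathrm{Br}_\psi(s',s)\big]=\sqrt{s^2+\varepsilon^2}\,(\cosh\gamma-1)+s(\sinh\gamma-\gamma)\le s\gamma^2+\varepsilon.\tag{8}$$

The inequality uses $\sqrt{s^2+\varepsilon^2}\le s+\varepsilon$ and $e^\gamma-1-\gamma\le\gamma^2$.

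Let $b$ run over the coordinate functionals of all bases of $\mathbb R^d$ contained in $V$, with multiplicity. Define

$$\Omega(\theta)=\frac1\eta\sum_b\psi(b(\theta)),\qquad\Phi_\tau(z)=\max_{\theta\in\Delta}\big[\theta\cdot z-\tau\bar H(\theta)-\Omega(\theta)\big].$$

We have $0\le\psi(s)-\psi(0)\le|s|\log(1+2T|s|)$. Therefore $\max_\Delta\Omega-\min_\Delta\Omega=O(\log(T+1))$.

We claim that for every integer $\tau\ge1$ and every $z\in\mathbb R^d$ there is $w\in W$ with

$$\sum_aw_a\exp\Phi_{\tau-1}(z+\ell(a))\le\exp\big(\Phi_\tau(z)+d\varepsilon/\eta\big).\tag{9}$$

The function $\theta\cdot(z-\tau g)-\Omega(\theta)$ is concave in $\theta\in\Delta$ and affine in $g\in\mathcal G$. It therefore has a saddle point $(\theta,g)$, with value $\Phi_\tau(z)$. Choose $w$, $\theta^v$ and $\rho_v$ for this $\theta$ as in Lemma 1(b). Let $b_1,\dots,b_d$ be the coordinate functionals of this basis, so that $b_v(\theta)=\rho_v$.

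Apply the first-order condition at $\theta$, and drop the non-negative terms $\mathrm{Br}_\psi$ that come from the other bases. For all $\theta'\in\Delta$ this gives

$$\theta'\cdot(z-\tau g)-\Omega(\theta')\le\Phi_\tau(z)-\frac1\eta\sum_v\mathrm{Br}_\psi(b_v(\theta'),\rho_v).\tag{10}$$

Fix $a$, and put $\zeta=\ell(a)+g$, $\gamma_v=(\theta^v-\theta)\cdot\zeta$ and $\sigma^2=\sum_v\rho_v\gamma_v^2$. Then $|\gamma_v|\le B'$ and $\sum_v\rho_v\gamma_v=0$. The $b_v$ sum to one on $\Delta$, so

$$(\theta'-\theta)\cdot\zeta=\sum_v\gamma_v\,(b_v(\theta')-\rho_v).$$

Now use $\bar H(\theta')\ge g\cdot\theta'$, then (10), and then (8) with $\gamma=\eta\gamma_v$. We obtain

$$\begin{aligned}\Phi_{\tau-1}(z+\ell(a))&\le\max_{\theta'\in\Delta}\big[\theta'\cdot(z-\tau g)-\Omega(\theta')+\theta'\cdot\zeta\big]\\&\le\Phi_\tau(z)+\theta\cdot\zeta+\eta\sigma^2+d\varepsilon/\eta .\end{aligned}$$

The choice of $\eta$ ensures that $|\eta\gamma_v|\le1$ and $\eta\sigma^2\le1$. By Taylor's formula, $e^\gamma\ge1+\gamma+\frac12e^{-B'}\gamma^2$ for $|\gamma|\le B'$. Hence

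$$e^{\eta\sigma^2}\le1+2\eta\sigma^2=1+\tfrac12e^{-B'}\sigma^2\le\sum_v\rho_ve^{\gamma_v}.$$

It follows that

$$\exp\big(\Phi_{\tau-1}(z+\ell(a))-\Phi_\tau(z)-d\varepsilon/\eta\big)\le\sum_v\rho_v\,e^{\theta^v\cdot(\ell(a)+g)}.$$

Multiply by $w_a$ and sum over $a$. The right-hand side becomes $\sum_v\rho_v\exp(g\cdot\theta^v-H_w(\theta^v))$. This is at most one, because $g\cdot\theta^v\le\bar H(\theta^v)\le H_w(\theta^v)$ whenever $\rho_v>0$. This proves (9).

Finally, $\max_iz_i\le\Phi_0(z)+\max\Omega$. Backward induction with (7) and (9) gives, for $\tau=T-t(n)$,

$$y_n\le\Lambda\exp\big(\max\Omega+\Phi_\tau(z(n))+\tau d\varepsilon/\eta\big).$$

The lemma follows from $\Phi_\tau\le G_\tau-\min\Omega$ and $\tau\varepsilon\le1$. □

*Proof of Theorem 1* Fix a strictly positive $\alpha$. Let

$$\Gamma=\max_n\max_j\big[z_j(n)-G(n)\big]$$

be the largest logarithmic gap between the barriers, taken over all nodes of the tree.

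*Step 1: the lower bound.* Suppose that $\mathbb Q^\alpha\le\mathbb Y\le\lambda\mathbb Q^\alpha$. By (6), and by Lemma 2 with $\Lambda=\lambda d$,

$$e^{z_j(n)}\le y_n\le\lambda d\,(T+1)^{C_1}e^{G(n)}$$

for all $n$ and $j$. Hence $\lambda_T(\alpha)\ge d^{-1}(T+1)^{-C_1}e^\Gamma$.

*Step 2: the upper bound.* Put $L_n=\sum_ie^{z_i(n)}$. Then $L_n\le d\,e^{\Gamma+G(n)}$ and $L_n\le e^BL_{na}$.

At a non-leaf node $n$, let $\theta$ maximize $\theta\cdot z(n)-(T-t(n))H(\theta)$. Let $q(n)\in M$ attain the minimum in (2) for this $\theta$. Then

$$e^{G(n)}q_a(n)\le\exp\big(\theta\cdot z(na)-(T-t(n)-1)H(\theta)\big)\le e^{G(na)}.\tag{11}$$

Define $y_0=L_0$ and

$$y_{na}=(y_n-L_n)\,q_a(n)+\sum_ie^{z_i(n)}q^i_a .$$

If $y_n\ge L_n$, then the vector $(y_{na})_a$ lies in $K$ and has sum $y_n$. It also satisfies $y_{na}\ge L_{na}$, because $q^i_a\ge e^{\ell_i(a)}$. By induction, $\mathbb Y$ is a martingale measure and $\mathbb Y\ge\mathbb Q^\alpha$.

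We also have $y_{na}\le y_nq_a(n)+L_n$, where $L_n\le d\,e^{B+\Gamma}e^{G(na)}$. Induction with (11) gives

$$y_n\le(t(n)+1)\,d\,e^{B+\Gamma}e^{G(n)}.$$

At a leaf, $e^{G(n)}=\max_ie^{z_i(n)}\le L_n$. Therefore $\lambda_T(\alpha)\le(T+1)\,d\,e^{B+\Gamma}$.

*Step 3: evaluation of $\Gamma$.* Suppose that outcome $a$ occurs $N_a$ times in the word $n$, and write $|N|=\sum_aN_a$. Then

$$z_j(n)-G(n)=\min_{\theta\in\Delta}\Big[\sum_aN_a\big(\ell_j(a)-\theta\cdot\ell(a)\big)+(T-|N|)\bar H(\theta)+T(\theta\cdot c-c_j)\Big].\tag{12}$$

The bracket is affine in $N$, and it is convex and continuous in $\theta$. Let $N$ range over the real vectors with $N\ge0$ and $|N|\le T$. For fixed $\theta$, the largest value of the first two terms is $TF_j(\theta)$. By the minimax theorem, the maximum of (12) over these $N$ is

$$T\min_{\theta\in\Delta}\big[F_j(\theta)+\theta\cdot c-c_j\big].$$

Rounding each $N_a$ down to an integer lowers the bracket by at most $mB$. Hence $TR(c)-mB\le\Gamma\le TR(c)$. Together with Steps 1 and 2, this proves (5).

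*Step 4: optimization of the weights.* Given $c$, let $\Theta_j$ attain the $j$th minimum in $R(c)$, and let $\mu$ be stationary for $\Theta$. Then

$$R(c)\ge\sum_j\mu_j\big[F_j(\Theta_j)+\Theta_j\cdot c-c_j\big]=\sum_j\mu_jF_j(\Theta_j)\ge r .$$

Conversely, take an optimal pair $(\mu,\Theta)$ in (3). Every stationary law is a mixture of the stationary laws of the recurrent classes. We may therefore assume that $\mu$ is supported on one recurrent class $J$. On $J$, the Poisson equation

$$c_j+r=F_j(\Theta_j)+\sum_{k\in J}\Theta_{jk}c_k$$

has a solution, because $F_j(\Theta_j)-r$ has mean zero under $\mu$. Fix $i\in J$, and put $c_j=F_j(e_i)+c_i-r$ for $j\notin J$. Then $R(c)\le r$, and so $\min_cR(c)=r$.

The weights stated in the theorem correspond to a minimizer $c$ shifted by a constant. Thus (5) gives the upper bound in (4). It also gives the lower bound for every strictly positive $\alpha$, and hence, by continuity, for every $\alpha\in\Delta$. □

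Formula (12) explains the two terms of $F_j$. The term $D_j$ belongs to the periods before the node $n$, in which the path changes the relative likelihoods of the trial measures. The term $\bar H$ belongs to the periods after it, in which the martingale constraint is exploited.

## 4 Comparison with the Bernardo–Ledoit exponents

Theorem 1 with the single measure $\mathbb P^i$ shows that the best gain–loss ratio under $\mathbb P^i$ has exponent

$$r_i=H(e_i)=\min_{q\in M}\max_a\log\frac{p^i_a}{q_a}+\min_{q\in M}\max_a\log\frac{q_a}{p^i_a}.$$

The two minima are taken separately. The exponent $r_i$ vanishes exactly when $p^i\in M$.

**Theorem 2** *We have $r\le\min_ir_i$. If no $p^i$ belongs to $M$, then*

$$r\ge\Big(\sum_{i=1}^d\frac1{r_i}\Big)^{-1}\ge\frac1d\min_ir_i .\tag{13}$$

*In particular, $r=0$ if and only if some trial measure is a martingale measure.*

*Proof* Taking $\mu=e_i$ and $\Theta_i=e_i$ in (3) gives $r\le F_i(e_i)=r_i$.

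For (13), let $(\mu,\Theta)$ be optimal, with $\mu$ supported on a recurrent class $J$, and fix $i\in J$. For $j\in J$, let $\chi_j$ be the expected total cost paid by the chain started at $j$ before it first visits $i$. Then $\chi_i=0$, and

$$\chi_j=F_j(\Theta_j)+\sum_k\Theta_{jk}\chi_k\qquad\forall j\in J\setminus\{i\}.$$

Stationarity gives Kac's identity

$$r=\sum_{j\in J}\mu_j\Big[F_j(\Theta_j)+\sum_k\Theta_{jk}\chi_k-\chi_j\Big]=\mu_i\Big[F_i(\Theta_i)+\sum_k\Theta_{ik}\chi_k\Big].\tag{14}$$

Fix an outcome $a$, and put $\delta_j=\ell_j(a)-\ell_i(a)$. Since $F_j\ge D_j$, we have $\delta_j\le F_j(\Theta_j)+\sum_k\Theta_{jk}\delta_k$. Iterating this inequality until the chain reaches $i$, where $\delta_i=0$, gives $\delta_j\le\chi_j$ on $J$.

Consequently, $\theta\cdot\ell(a)\le\ell_i(a)+\sum_k\theta_k\chi_k$ for every $a$ and every $\theta$ supported on $J$. For such $\theta$, (2) gives

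$$H(\theta)\ge r_i-\sum_k\theta_k\chi_k .$$

The right-hand side is affine, and the vectors supported on $J$ form a face of $\Delta$. The same inequality therefore holds for $\bar H$. Taking $\theta=\Theta_i$ shows that the last bracket in (14) is at least $r_i$.

Thus $\mu_i\le r/r_i$ for each $i\in J$. Summing over $J$ proves (13). □

## 5 Complete markets

**Corollary 1** *Suppose that $M=\{q\}$, and put $g_{ia}=\max_{a'}\log(p^i_{a'}/q_{a'})-\log(p^i_a/q_a)$. Then $r$ is the value of the matrix game*

$$r=\min_{\theta\in\Delta}\max_a\sum_i\theta_ig_{ia}.$$

*Proof* Here $H(\theta)=\max_a\sum_i\theta_ig_{ia}$ is convex. Moreover $D_j\le H$, because $\ell_j(a)\le\log q_a$. Hence $F_j=H$ for every $j$, and $r\ge\min H$. Equality is obtained in (3) by taking $\mu$ and all rows of $\Theta$ equal to a minimizer of $H$. □

The corollary shows that the two bounds $(\sum_i1/r_i)^{-1}\le r\le\min_ir_i$ are sharp for any prescribed $r_1,\dots,r_d>0$, where $d\ge2$. Let $A=\{1,\dots,d\}$ and $x_a=e_a-d^{-1}(1,\dots,1)$, so that $q$ is uniform.

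- If $p^i_a\propto\exp(-r_i\mathbf 1_{\{a=i\}})$, then $H(\theta)=\max_i\theta_ir_i$, and $r=(\sum_i1/r_i)^{-1}$.
- If $p^i_a\propto\exp(-r_i\mathbf 1_{\{a=1\}})$, then $H(\theta)=\sum_i\theta_ir_i$, and $r=\min_ir_i$.

## 6 Regime-switching trial measures

In this section each $\mathbb P^i$ is a law on sequences of outcomes that gives positive mass to every finite word. We assume that, for some $\kappa\ge1$ and all words $n$ and $n'$,

$$\kappa^{-1}\le\frac{p^i_{nn'}}{p^i_n\,p^i_{n'}}\le\kappa .\tag{15}$$

This holds for finite Markov chains and hidden Markov models with strictly positive initial, transition and emission probabilities. In these models, the law of the next state given the past is bounded above and below by fixed multiples of the initial law.

A block of $h$ periods can be regarded as a one-period market with outcome set $A^h$. It has one security for each original security and each non-leaf node of the block. The price change of this security is the gain from holding the original security at that node only. The block market is free of arbitrage. Let $r^{(h)}$ be the value (3) for this market and the vectors $(p^i_n)_{n\in A^h}$.

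**Theorem 3** *Under (15), the limit $r^\infty=\lim_TT^{-1}\log\lambda_T$ exists, and for every $h\ge1$*

$$\big|r^\infty-r^{(h)}/h\big|\le2h^{-1}\log\kappa .$$

*Let $r^\infty_i$ be the corresponding limit for $\mathbb P^i$ alone. Then $r^\infty\le\min_ir_i^\infty$. If all $r_i^\infty$ are positive, then $r^\infty\ge(\sum_i1/r_i^\infty)^{-1}$.*

*Proof* Over $Nh$ periods, the martingale measures are the same as those of $N$ repetitions of the block market. By (15), $\mathbb P^i$ is within a factor $\kappa^N$ of the product of $N$ copies of its block law. The two critical levels therefore differ by a factor of at most $\kappa^{2N}$.

By Theorem 1 and the monotonicity of $\lambda_T$, every limit point of $T^{-1}\log\lambda_T$ is within $2h^{-1}\log\kappa$ of $r^{(h)}/h$. Since $h$ is arbitrary, the limit exists. For the last two assertions, apply Theorem 2 to the block market, divide by $h$, and let $h\to\infty$. □

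## 7 An associated linear program and contingent claim pricing

We return to product trial measures. By Lemma 1(a), the graph of $\bar H$ has finitely many vertices $(\theta^k,h_k)$. Write $\mu_j\Theta_j=\sum_k\gamma_{jk}\theta^k$, where $\gamma_{jk}\ge0$ and $\sum_k\gamma_{jk}=\mu_j$. Then $\mu_j\bar H(\Theta_j)$ is the least value of $\sum_k\gamma_{jk}h_k$ over such representations. Hence (3) is the linear program

$$\begin{aligned}\min\quad&\sum_js_j\\ \text{s.t.}\quad&s_j\ge\sum_k\gamma_{jk}h_k,&&\forall j,\\&s_j\ge\sum_k\gamma_{jk}\big(\ell_j(a)-\theta^k\cdot\ell(a)\big),&&\forall j,a,\\&\sum_k\gamma_{ik}=\sum_{j,k}\gamma_{jk}\theta^k_i,&&\forall i,\\&\sum_{j,k}\gamma_{jk}=1,\qquad\gamma\ge0 .\end{aligned}$$

Its data do not depend on $T$, whereas the scenario tree has $m^T$ leaves. We make no claim about the cost of finding the vertices.

Now consider a claim with pay-off $X$. The pricing program of Pınar (2011) is

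$$\xi(\beta)=\max\Big\{\sum_i\tilde\alpha^if^i+\beta\,\mathbb E^{\mathbb Y}[X]\;\Big|\;\tilde\alpha\ge0,\ \ \sum_i\tilde\alpha^i\mathbb P^i\le\mathbb Y\le\lambda\sum_i\tilde\alpha^i\mathbb P^i\Big\},$$

where $\mathbb Y$ ranges over martingale probability measures. The seller's price is $\xi(1)-\xi(0)$, and the buyer's price is $\xi(0)-\xi(-1)$.

**Corollary 2** *Suppose that no $p^i$ belongs to $M$.*

(a) *As $\lambda\to\infty$, the largest horizon for which the pricing program is feasible is $r^{-1}\log\lambda+O(\log\log\lambda)$.*

(b) *Whenever the program is feasible, each of the two prices differs from its value with zero floors by at most $\sum_i|f^i|e^{-Tu_i}$.*

*Proof* The program is feasible exactly when $\lambda\ge\lambda_T$, so (a) follows from (4).

For (b), apply (6) at the root, noting that its proof does not require the weights to sum to one. This gives $\tilde\alpha^i\le e^{-Tu_i}$. The floor term is thus confined to an interval of length $\sum_i|f^i|e^{-Tu_i}$. That interval contains $\xi(0)$. It also contains the difference between $\xi(\pm1)$ and its value with zero floors. □

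## 8 A trinomial example

Let one security move by $+1$, $0$ or $-1$. Take two trial measures with opposite drifts,

$$p^1=(p_+,p_0,p_-),\qquad p^2=(p_-,p_0,p_+),\qquad p_+>p_->0,\quad p_0>0 .$$

Their average belongs to $M$, so $\lambda_1=1$.

The cone $K$ consists of the non-negative vectors whose first and last entries are equal. Thus $e^{u_1}=e^{u_2}=p_0+2p_+$. Identify $\theta=(1-s,s)$ with $s$. The function $H$ is symmetric about $1/2$, and

$$H(s)=\log\frac{p_0+2p_+}{p_0+2p_+^{\,s}\,p_-^{1-s}},\qquad0\le s\le\tfrac12 .$$

It is concave and decreasing on this interval. So $\bar H$ is linear there, and it goes from $r_1=r_2=H(0)$ down to $H_*=H(1/2)$. We also have $D_1(s)=sD$, where $D=\log(p_+/p_-)$.

By symmetry, $\min F_1=\min F_2=R(0)$. Since $\min_j\min F_j\le r\le R(0)$, we get $r=\min F_1$. The condition $p_0>0$ gives $H_*<D/2$, so the graphs of $\bar H$ and $D_1$ cross at a point $s<1/2$. Evaluating $F_1$ at the crossing yields

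$$r=\frac{r_1D}{D+2(r_1-H_*)},\qquad \min H=H_*<r<r_1 .$$

Hence the identity $r=\min H$, which holds in complete markets, fails here.

With equal weights, formula (12) locates a node where the constraints conflict most. After $fT$ consecutive upward moves, its value for $j=1$ is

$$T\min_s\big[fsD+(1-f)\bar H(s)\big].$$

For $f=1-r/r_1$, the bracket is constant on $[0,1/2]$ and increasing afterwards, and its minimum is $(1-f)r_1=r$. Up to rounding, this node therefore attains $\Gamma$. The path spends the fraction $f$ of the horizon favouring $\mathbb P^1$. Over the remaining periods, the gap between the barriers grows at the full single-measure rate $r_1$.

For $p^1=(0.4,0.5,0.1)$ we find $f\approx0.266$ and the following values.

| Quantity | Value |
|---|---|
| Lower bound $r_1/2$ of Theorem 2 | 0.310 |
| $\min H=\log(13/9)$ | 0.368 |
| Exponent $r$ | 0.454 |
| Single-measure exponent $r_1=\log(13/7)$ | 0.619 |
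| Logarithm of the one-period best gain–loss ratio under $p^1$, $\log4$ | 1.386 |

Finally, hold $p_+/p_-$ fixed. Then $r/r_1\to1/2$ as $p_0\to0$, and $r/r_1\to1$ as $p_0\to1$. When price moves are rare, the second trial measure still reduces the one-period critical level to one, but it leaves the exponent almost unchanged.

## 9 Conclusions and future research

For a repeated finite arbitrage-free market and finitely many product trial measures with full support, we determined the critical loss aversion up to a polynomial factor. Its exponent is the value of an average-cost problem on the trial measures. When the individual exponents are positive, it lies between $(\sum_i1/r_i)^{-1}$ and $\min_ir_i$.

We do not know whether the polynomial factors in (4) are necessary. Our constants depend on the one-period market, so limits in which that market is rescaled with $T$ need a separate analysis. Trial measures with different supports, such as stress measures that charge only adverse outcomes, are also not covered.

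## Appendix

The following covering theorem is due to Hoffman (1969). We include a short proof to keep the paper self-contained.

**Theorem 4** *Let a polytope $\Pi$ be the union of closed convex sets $C_1,\dots,C_N$. Then there is a finite set $V\subset\Pi$ such that $\Pi=\bigcup_k\operatorname{co}(V\cap C_k)$.*

*Proof* We may assume that $\dim\Pi\ge1$, and we work in the affine hull of $\Pi$. Let $\mathcal C$ consist of the non-empty sets $C_k$ and the facets of $\Pi$. For every non-empty subfamily $I\subseteq\mathcal C$ that has a common point, choose one such point $v_I$. Let $V$ be the set of chosen points.

For $z\in\Pi$ and $s\ge0$, put

$$I_s(z)=\{C\in\mathcal C\mid\operatorname{dist}(z,C)\le s\}.$$

If a subfamily has no common point, then the largest distance from $z$ to its members is bounded away from zero on $\Pi$, by compactness. So there is $\varepsilon>0$ such that $I_s(z)$ has a common point for all $z\in\Pi$ and $s\le\varepsilon$. Define

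$$\varphi(z)=\frac1\varepsilon\int_0^\varepsilon v_{I_s(z)}\,ds .$$

If $z'\to z$, then $I_s(z')$ eventually equals $I_s(z)$, except for finitely many values of $s$. By bounded convergence, $\varphi$ is continuous.

If $z\in C\in\mathcal C$, then $C\in I_s(z)$ for every $s$, and so $\varphi(z)\in\operatorname{co}(V\cap C)$. It follows that $\varphi(\Pi)\subseteq\bigcup_k\operatorname{co}(V\cap C_k)$, and that $\varphi$ maps each facet into itself.

The straight-line homotopy from $\varphi$ to the identity therefore keeps the boundary of $\Pi$ in the boundary. Hence $\varphi$ has Brouwer degree one at every interior point. Its image is compact and contains the interior of $\Pi$, so it equals $\Pi$. □
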